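# Bootstrapping the Mean Squared Error of the Sinha–Rao Predictor: A Short Consistency Proof in the Normal Nested Error Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jiongo & Nguimkeu (2016) introduced a residual bootstrap for the mean squared error of the Sinha–Rao robust small-area predictor and stated that it is consistent. We give a short proof of consistency, uniformly over the areas. It uses no central limit theorem, no calculation of limiting matrices, and none of their five assumptions on the bootstrap distribution. We work in their model, whose errors are stable with finite variance and hence normal, under part of their regularity assumptions. Their estimator is undefined on some samples, so we also specify conditions under which it is well posed. The influence function is monotone and the estimating equations have unique solutions. The parameter space either has subexponential radius or is unrestricted. In the unrestricted case we require a sign-preserving influence function and a design condition that holds for all covariates recorded to a fixed precision.

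**Keywords:** Small-area estimation; Bootstrap; Mean squared error; Coupling; Uniform integrability

## 1 Introduction

Small-area predictors built on the nested error model are sensitive to outliers. The predictor of Sinha & Rao (2009) limits this sensitivity by passing the residuals through a bounded function $\psi$. The resulting predictor is nonlinear and only implicitly defined, and its mean squared error (MSE) has no closed form. Jiongo & Nguimkeu (2016), hereafter JN, estimate the MSE by resampling rescaled maximum likelihood residuals. Their main result, Theorem 2, asserts that the bootstrap MSE and the true MSE differ by $o_p(1)$ as the number $k$ of areas grows. A later version of their paper is Jiongo & Nguimkeu (2018); our references are to the 2016 text.

The argument of JN starts from the asymptotic normality of the robust parameter estimator and of its bootstrap version, based on Huggins (1993). It then matches the two limiting covariance matrices through lengthy fourth-moment expansions, and concludes with the Mallows-metric results of Bickel & Freedman (1981). We know of no other approach for this predictor. For linear predictors, Hall & Maiti (2006) study a moment-matching bootstrap of the MSE, and Reluga & Sperlich (2022) study residual-bootstrap intervals when all area sizes diverge.

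Our starting point is that the MSE is of order one. The limiting distribution of the parameter estimator therefore plays no role, and only its consistency and its tails matter. Both are controlled by a single scalar statistic, the largest outward component of the estimating function on a small sphere around the target. When this statistic is negative, there is a solution inside the sphere. The statistic is Lipschitz in the data, so its mean stays negative when the error distributions are perturbed, and it concentrates around that mean. It follows that the MSE is asymptotically continuous in the error distributions. The bootstrap is one particular small perturbation of them.

The tools are classical. Locating a root by Brouwer's theorem goes back to Aitchison & Silvey (1958), and validating a bootstrap along deterministic sequences of distributions is the approach of Bickel & Freedman (1981) and Beran (1984). Our Lemma 3 is the same in substance as statement (20) of JN, and we include its proof.

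Of the thirteen assumptions of JN we keep A0, A2 and A4–A6, and drop A1, A7 and B3–B7. Their theorem cannot be read entirely literally, because their estimator is undefined on some bootstrap samples. Our statement differs from theirs in three respects.

* Conditions C1 and C2 make explicit that $\psi$ is monotone, that solutions are unique, and that a default value is used when there is no solution.
* We read A5 as a hypothesis on the whole Jacobian, which is how JN use it. For odd $\psi$, the two diagonal blocks that they display are enough.
* Condition C3 is an additional restriction. It asks for a parameter space of radius $e^{o(k)}$, or else for a sign-preserving $\psi$ and a mildly nondegenerate design. We use it to pass from convergence in distribution to convergence of second moments. JN assert this step without proof, but it requires uniform integrability (see Kato 2011).

Section 2 sets out the model and proves exponential consistency of the parameter estimator. Section 3 describes the bootstrap and proves the main result, Theorem 2. Section 4 concludes, and Section 5 contains the proofs of some elementary bounds and two complements.

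## 2 Preliminaries

Throughout, $c$ and $C$ denote positive constants that do not depend on $k$ or on the area and may change from line to line. Inequalities are meant for large $k$.

### 2.1 Underlying Model

The population follows the model
$$y_{ij}=x_{ij}^\top\beta_0+v_i+e_{ij},\qquad i=1,\dots,k,\quad j=1,\dots,N_i, \tag{1}$$
where $x_{ij}\in\mathbb R^p$ is deterministic, and the $v_i\sim F_v$ and $e_{ij}\sim F_e$ are independent and centered, with positive variances $\delta_0=(\sigma_{v0}^2,\sigma_{e0}^2)$. JN take $F_v$ and $F_e$ to be stable. A stable law with finite variance is normal, so both are normal.

The sampled units are held fixed and labeled $j=1,\dots,n_i$, where $n_i\ge1$, and $n=\sum_i n_i$. Sizes and covariates may depend on $k$. Write $y_i$ and $X_i$ for the sample data of area $i$, and $y$ and $X$ for their stacked versions; $X$ has full column rank. Sample means are written $\bar y_i,\bar x_i$, and means over the nonsampled units are written $\bar x_{ic},\bar e_{ic}$. The quantity to be predicted is $\bar Y_i=N_i^{-1}\sum_{j\le N_i}y_{ij}$. Expectation under (1) is denoted by $E_m$.

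We also consider model (1) with $\mathcal M_0=(\beta_0,F_v,F_e)$ replaced by another triple $\mathcal M=(\beta,F,H)$, where $F$ and $H$ are any centered laws. Put
$$\Delta(\mathcal M)=\|\beta-\beta_0\|+d_4(F,F_v)+d_4(H,F_e).$$
Here $d_4(F,F')$ is the Mallows metric, the minimum of $(E|U-U'|^4)^{1/4}$ over all couplings of $U\sim F$ and $U'\sim F'$.

Call a deterministic sequence $\mathcal M_k=(\beta_k,F_k,H_k)$ *admissible* if $\Delta(\mathcal M_k)\to0$, and write $P_k$ and $E_k$ for its probabilities and expectations. The constant sequence $\mathcal M_0$ is admissible. Coupling each random effect and each error optimally and independently, we can construct data $y$ from $\mathcal M_k$ and $y^\circ$ from $\mathcal M_0$ on one probability space. For bounded covariates this gives
$$E|y_{ij}-y^\circ_{ij}|\le C\Delta(\mathcal M_k). \tag{2}$$

### 2.2 Robust Estimation

For $\theta=(\beta,\delta)$ with $\delta=(\sigma_v^2,\sigma_e^2)\in(0,\infty)^2$, let
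$$\sigma^2=\sigma_v^2+\sigma_e^2,\qquad V_i=\sigma_e^2I+\sigma_v^2\mathbf 1\mathbf 1^\top,\qquad \rho_i=\frac{n_i\sigma_v^2}{\sigma_e^2+n_i\sigma_v^2},$$
$$\varphi_{ij}=\sigma\,\psi\{(y_{ij}-x_{ij}^\top\beta)/\sigma\},\qquad g_i=V_i^{-1}\varphi_i=\sigma_e^{-2}(\varphi_i-\rho_i\bar\varphi_i\mathbf 1).$$
Let $\kappa=E\psi(Z)^2$ with $Z\sim\mathcal N(0,1)$. The equations of Sinha & Rao (2009) are
$$S(\theta)=\sum_{i=1}^k\Psi_i(y_i,\theta)=0,\qquad
\Psi_i=\begin{pmatrix}X_i^\top g_i\\ (\mathbf 1^\top g_i)^2-\kappa\,\mathbf 1^\top V_i^{-1}\mathbf 1\\ \|g_i\|^2-\kappa\operatorname{tr}V_i^{-1}\end{pmatrix}. \tag{3}$$
We write $S_1$ for the first $p$ coordinates of $S$, $S_2$ for the last two, and $\Psi_{ie}$ for the last coordinate of $\Psi_i$. As in JN, $\hat\theta_R=(\hat\beta_R,\hat\delta_R)$ denotes the solution of (3), and $\theta_R=(\beta_R,\delta_R)\in\mathbb R^p\times(0,\infty)^2$ denotes its probability limit.

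The random effect is predicted from the equation of Fellner (1986). For $z\in\mathbb R^{n_i}$ let
$$h(t;z,\delta)=\sigma_e^{-1}\sum_{j=1}^{n_i}\psi\{(z_j-t)/\sigma_e\}-\sigma_v^{-1}\psi(t/\sigma_v),$$
and let $\hat v_{iR}$ be the zero of $h(\cdot\,;y_i-X_i\hat\beta_R,\hat\delta_R)$, taking the smallest if there are several. The Sinha–Rao predictor is
$$\hat Y_{iSR}=N_i^{-1}\sum_{j\le n_i}y_{ij}+(1-n_i/N_i)(\bar x_{ic}^\top\hat\beta_R+\hat v_{iR}).$$

An MSE depends on the value of the predictor on every sample, so these definitions have to be completed.

**Condition C1.** The function $\psi$ is nondecreasing and takes both signs. For every $z$, the function $h(\cdot\,;z,\delta_R)$ has only one zero.

**Condition C2.** For every $y$, equation (3) has at most one solution. The estimator $\hat\theta_R$ is that solution if it exists and lies in the parameter space $\Theta_k$, and is a fixed default value otherwise. The sets $\Theta_k$ contain a fixed neighborhood of $\theta_R$.

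**Condition C3.** At least one of the following holds.

(a) $\sup_{\theta\in\Theta_k}\|\theta\|\le e^{o(k)}$.

(b) $\Theta_k=\mathbb R^p\times(0,\infty)^2$; $t\psi(t)>0$ for $t\ne0$; and the nonsingular $p\times p$ matrices with rows among the sampled $x_{ij}^\top$ and $(x_{ij}-x_{il})^\top$ all have $|\det|\ge e^{-o(k)}$.

Condition C1 is close to the bare requirement that the predictor be well defined. Suppose that $\psi(s)=\psi(s')$ with $s\neq s'$. Take $\sigma_e=n_i\sigma_v$ and all $z_j$ equal to $\zeta=\sigma_es+\sigma_vs'$. Then $\sigma_vs'$ and $\sigma_v\zeta/(\sigma_e+\sigma_v)$ are distinct zeros of $h$. So if Fellner's equation is to determine the prediction for all residuals and variances, a continuous $\psi$ must be strictly monotone, and we may take it increasing. In a model with an intercept, (3) has no solution unless such a $\psi$ takes both signs.

Condition C1 also admits smoothed Huber functions (odd, strictly increasing on $[-b,b]$, constant outside) whenever $\sigma_{eR}/\sigma_{vR}$ is not an integer. Indeed, on an interval of zeros of $h$, every value of $\psi$ occurring in $h$ must equal $\pm\psi(b)$.

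The uniqueness in C2 is taken from JN, and a default cannot be avoided. In a model with an intercept, the bootstrap of Section 3.1 produces a sample of the form $X\beta'$ with positive probability, by drawing the same two residuals throughout. For such a sample, any solution $(\beta,\delta)$ yields the solutions $(\beta'+s(\beta-\beta'),s^2\delta)$, $s>0$, so there is never exactly one.

Condition C3(a) allows any bounded parameter space, and also balls of radius $e^{\sqrt k}$. It plays the role of the truncation in Das, Jiang & Rao (2004). Condition C3(b) involves no truncation. Its design requirement holds whenever the covariates are recorded to a fixed number $q$ of decimals, since the determinants are then multiples of $10^{-pq}$. Section 5.3 shows that it also holds almost surely for independent covariate values with uniformly bounded densities.

### 2.3 Asymptotic Properties of the Robust Parameter Estimator

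We keep the labels of JN and state only the parts of their assumptions that we need. Let $I_k=\operatorname{diag}(k,n,\dots,n,k,n)$, of order $p+2$.

**Assumption A0.** The function $\psi$ is $C^1$, and $\psi$ and $\psi'$ are bounded.

**Assumption A2.** $\|x_{ij}\|\le C$ for all population units.

**Assumption A4.** $\sum_iE_m\Psi_{ie}(y_i,\theta_R)^2=O(n)$.

**Assumption A5.** The matrix $G_k(\theta)=-I_k^{-1/2}(\partial S/\partial\theta^\top)I_k^{-1/2}$ converges in probability, uniformly near $\theta_R$, to a continuous $G(\theta)$, and $G(\theta_R)$ is positive definite.

**Assumption A6.** $I_k^{-1}S(\theta_R)\xrightarrow{p}0$.

These assumptions concern the true model only. Assumption A4 says that one entry of the matrix $J_2$ of JN is finite. In A5, JN display $G_k$ with zero off-diagonal blocks, and then use $G$ as the limiting Jacobian in their sandwich formula. Section 5.2 shows that for odd $\psi$ it suffices to assume A5 for the diagonal blocks.

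The maximum likelihood estimator $\hat\theta=(\hat\beta,\hat\delta)$ solves (3) with $\psi(t)=t$. As in Lemma 1 of JN, we impose the hypotheses on the estimating function (here A5, A6 and C2) for this choice too, with $\theta_0=(\beta_0,\delta_0)$ in place of $\theta_R$. We refer to all of the above, together with C1–C3, as the *standing assumptions*.

**Lemma 1.** *Under the standing assumptions:*

(a) $\sum_in_i^2=O(k)$*, and in particular* $n=O(k)$.

(b) *The function $h(\cdot\,;z,\delta)$ has a zero, and every zero satisfies* $|t|\le C(\sigma_v+\sigma_e+n_i^{-1}\sum_j|z_j|)$.

(c) *For all $y$ and $i$,* $\|\hat\beta_R\|+|\hat v_{iR}|\le e^{o(k)}(1+\|y\|)$.

These bounds are proved in Section 5.1. The next lemma is the core of the argument.

**Lemma 2.** *Under the standing assumptions, for each $\varepsilon>0$ there is $c>0$ such that, along any admissible sequence,*
$$P_k(\|\hat\theta_R-\theta_R\|>\varepsilon)\le e^{-ck}\quad\text{for large }k.$$
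*Moreover, $\hat\theta\xrightarrow{p}\theta_0$ under the true model.*

**Proof.** Let $B$ be the closed ball of radius $\varepsilon$ around $\theta_R$. We may take $\varepsilon$ so small that $B\subset\Theta_k$, the convergence in A5 is uniform on $B$, and $G$ is positive definite on $B$. Define
$$M(y)=\frac1k\max_{\|a\|=\varepsilon}a^\top S(\theta_R+a).$$
If $M<0$, then $S$ vanishes somewhere in $B$. Otherwise Brouwer's theorem would give a fixed point of $a\mapsto\varepsilon S(\theta_R+a)/\|S(\theta_R+a)\|$, and at that point $\|a\|=\varepsilon$ and $a^\top S(\theta_R+a)>0$. By C2, therefore, $M<0$ implies $\hat\theta_R\in B$.

Under the true model, A5, A6 and $k\le n\le Ck$ give, uniformly over $\|a\|=\varepsilon$,
$$a^\top S(\theta_R+a)=a^\top S(\theta_R)-\int_0^1(I_k^{1/2}a)^\top G_k(\theta_R+ta)(I_k^{1/2}a)\,dt\le-\gamma k+o_p(k) \tag{4}$$
for some $\gamma>0$. Thus $M\le-\gamma+o_p(1)$. The same reasoning applies to $\psi(t)=t$ and proves that $\hat\theta\xrightarrow{p}\theta_0$.

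Now use A0. For $\theta\in B$, the entries of $g_i$ are bounded, and so is $\mathbf 1^\top g_i=\rho_i\bar\varphi_i/\sigma_v^2$. The map $y_i\mapsto g_i$ is $C$-Lipschitz in the $\ell^1$ norm. Hence, by (3) and A2,
$$\|\Psi_i(y_i,\theta)\|\le Cn_i,\qquad\|\Psi_i(y_i,\theta)-\Psi_i(y_i',\theta)\|\le C\sum_j|y_{ij}-y'_{ij}|.$$
The first bound gives $|M|\le C$, so $\limsup E_mM\le-\gamma$. The second bound and the coupling (2) give $|E_kM-E_mM|\le C\Delta(\mathcal M_k)\to0$. So $E_kM\le-\gamma/2$ for large $k$.

Finally we use the inequality of McDiarmid (1989): if a function of independent arguments changes by at most $c_i$ when its $i$th argument is changed, then it exceeds its mean by $t$ or more with probability at most $\exp(-2t^2/\sum_ic_i^2)$. Here the arguments are $y_1,\dots,y_k$ and $c_i=Cn_i/k$. By Lemma 1(a), $\sum_ic_i^2\le C/k$. Hence $P_k(M\ge0)\le e^{-ck}$. $\square$

## 3 The MSE Bootstrap Estimator

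### 3.1 Description of the Bootstrap Method

The procedure of JN can be summarized in three steps.

**Step 1:** Let $\hat\rho_i$ be $\rho_i$ evaluated at the maximum likelihood estimate $\hat\delta$, and put $\hat\tau_i=1-\sqrt{1-\hat\rho_i}$. Form the residuals
$$\hat u_i=\sqrt{\hat\rho_i}\,(\bar y_i-\bar x_i^\top\hat\beta),\qquad\hat e_{ij}=y_{ij}-x_{ij}^\top\hat\beta-\hat\tau_i(\bar y_i-\bar x_i^\top\hat\beta).$$
Let $\hat F_u$ and $\hat F_e$ be their empirical distributions, each centered at its mean.

**Step 2:** Draw $u_i^*\sim\hat F_u$ and $e_{ij}^*\sim\hat F_e$ independently, and form the population $y_{ij}^*=x_{ij}^\top\hat\beta+u_i^*+e_{ij}^*$, with area means $\bar Y_i^*$.

**Step 3:** Compute the robust predictor $\hat Y^*_{iSR}$ from the sampled units of this population. Estimate the MSE by $E_*(\hat Y^*_{iSR}-\bar Y_i^*)^2$, where $E_*$ is expectation given the original sample.

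Write $\operatorname{MSE}_i(\mathcal M)$ for $E(\hat Y_{iSR}-\bar Y_i)^2$ when the population is generated from $\mathcal M$. The true MSE is $\operatorname{MSE}_i(\mathcal M_0)$. The bootstrap estimator is exactly $\operatorname{MSE}_i(\hat{\mathcal M})$, where $\hat{\mathcal M}=(\hat\beta,\hat F_u,\hat F_e)$.

### 3.2 Validity of the Bootstrap Estimator

We show that $\hat{\mathcal M}$ approaches $\mathcal M_0$, and then that the MSE is asymptotically continuous there.

**Lemma 3.** *Under the standing assumptions, $\Delta(\hat{\mathcal M})\xrightarrow{p}0$.*

**Proof.** Let $w_{ij}=v_i+e_{ij}$, evaluate $\rho_i$ and $\tau_i=1-\sqrt{1-\rho_i}$ at $\delta_0$, and set
$$u_i=\sqrt{\rho_i}\,\bar w_i,\qquad\epsilon_{ij}=w_{ij}-\tau_i\bar w_i.$$
The $u_i$ are independent centered normal variables with variance $\rho_i(\sigma_{v0}^2+\sigma_{e0}^2/n_i)=\sigma_{v0}^2$, so they are i.i.d. with law $F_v$. The $\epsilon_{ij}$ are the transformed errors of Fuller & Battese (1973). The covariance matrix of $\epsilon_i$ has eigenvalue $\sigma_{e0}^2$ on $\mathbf 1^\perp$, and eigenvalue $(1-\rho_i)(\sigma_{e0}^2+n_i\sigma_{v0}^2)=\sigma_{e0}^2$ on $\mathbf 1$. So the $\epsilon_{ij}$ are i.i.d. with law $F_e$. The empirical law of an i.i.d. sample with finite fourth moment converges in $d_4$ to the parent law (Bickel & Freedman 1981, Lemma 8.4), and this applies to both samples.

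By Lemma 2, $\hat\theta\xrightarrow{p}\theta_0$. Each $\rho_i$ is a $\frac14$-Lipschitz function of $\log(\sigma_v^2/\sigma_e^2)$, so $\max_i|\hat\rho_i-\rho_i|\xrightarrow{p}0$. With A2, this gives
$$|\hat u_i-u_i|+|\hat e_{ij}-\epsilon_{ij}|\le o_p(1)\,(1+|\bar w_i|)$$
uniformly in $i$ and $j$. Since $E_m\bar w_i^4\le C$, replacing $u_i,\epsilon_{ij}$ by $\hat u_i,\hat e_{ij}$ moves the empirical laws by $o_p(1)$ in $d_4$. Their means then tend to zero, so centering also moves them by $o_p(1)$. $\square$

**Theorem 1.** *Under the standing assumptions, every admissible sequence satisfies*
$$\max_{i\le k}|\operatorname{MSE}_i(\mathcal M_k)-\operatorname{MSE}_i(\mathcal M_0)|\to0.$$

**Proof.** Choose any area $i=i(k)$ for each $k$. We may assume $n_i<N_i$, since otherwise the prediction error is zero. Under $\mathcal M_k$,
$$\hat Y_{iSR}-\bar Y_i=(1-n_i/N_i)(D-\bar e_{ic}),\qquad D=\bar x_{ic}^\top(\hat\beta_R-\beta_k)+\hat v_{iR}-v_i.$$
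The term $\bar e_{ic}$ is centered and independent of $D$. Its variance is $\operatorname{Var}(H_k)/(N_i-n_i)$, and $\operatorname{Var}(H_k)\to\sigma_{e0}^2$. It is therefore enough to show that every subsequence has a further subsequence along which $E_kD^2$ tends to a finite limit that is the same for all admissible sequences.

*Tails.* Let $A=\{\|\hat\theta_R-\theta_R\|\le1\}$. On $A$, Lemma 1(b) gives
$$|D|\le C\Big(1+|v_i|+n_i^{-1}\sum_{j\le n_i}|e_{ij}|\Big),$$
so $E_k[D^4\mathbf 1_A]\le C$. Lemma 1(c) gives $E_kD^4\le e^{o(k)}$, because $E_k\|y\|^4=O(k^2)$. By the Cauchy–Schwarz inequality and Lemma 2,
$$E_k[D^2\mathbf 1_{A^c}]\le e^{o(k)}e^{-ck/2}\to0.$$
Thus it suffices to find a limit in distribution for $D$ that does not depend on the admissible sequence.

*Limit.* By Lemma 2, $\hat\theta_R\to\theta_R$ in $P_k$-probability. Let $a_j=x_{ij}^\top(\beta_0-\beta_R)$. By A2, we may pass to a subsequence along which $\bar x_{ic}$ converges and one of the two cases below holds. The first term of $D$ then tends to a constant, and only $\hat v_{iR}-v_i$ remains.

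*Case 1: $n_i$ is constant and $(a_1,\dots,a_{n_i})$ converges to a vector $a$.* Let $t(z,\delta)$ be the smallest zero of $h(\cdot\,;z,\delta)$. By C1, $h(\cdot\,;z,\delta_R)$ is positive to the left of its zero and negative to the right. Since $h$ is jointly continuous and monotone in its first argument, $t$ is continuous at every point $(z,\delta_R)$. The continuous mapping theorem gives
$$\hat v_{iR}-v_i\xrightarrow{d}t(a+v\mathbf 1+e,\delta_R)-v,$$
where $v\sim F_v$ and the coordinates $e_j\sim F_e$ are independent.

*Case 2: $n_i\to\infty$ and the empirical law of the $a_j$ converges weakly to some $\mu$.* For fixed $s$,
$$\frac{\hat\sigma_{eR}}{n_i}\,h(v_i+s;\,y_i-X_i\hat\beta_R,\hat\delta_R)=\frac1{n_i}\sum_{j\le n_i}\psi\Big(\frac{x_{ij}^\top(\beta_k-\hat\beta_R)+e_{ij}-s}{\hat\sigma_{eR}}\Big)+O_p(n_i^{-1}).$$
As $\psi$ is Lipschitz, we may replace $\beta_k$ and $\hat\theta_R$ by their limits, and the $e_{ij}$ by their coupled normal versions, at a cost of $o_p(1)$. By Chebyshev's inequality, the right side then converges in probability to
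$$\ell(s)=\iint\psi\{(a+e-s)/\sigma_{eR}\}\,dF_e(e)\,d\mu(a).$$
By C1 and the positivity of the normal density, $\ell$ is continuous, strictly decreasing, and takes both signs. Since $h$ is monotone, $\hat v_{iR}-v_i$ converges in probability to the zero of $\ell$.

In neither case does the limit depend on the admissible sequence. $\square$

We can now deduce the conclusion of Theorem 2 of JN, uniformly over the areas.

**Theorem 2.** *In the normal model (1), let the standing assumptions hold: A0, A2, A4–A6 and C1–C3, with A5, A6 and C2 also for the likelihood equations. Then, as $k\to\infty$,*
$$\max_{i\le k}\Big|E_*\big(\hat Y^*_{iSR}-\bar Y^*_i\big)^2-E_m\big(\hat Y_{iSR}-\bar Y_i\big)^2\Big|\xrightarrow{p}0.$$

**Proof.** By Lemma 3, there are numbers $r_k\to0$ such that $\Delta(\hat{\mathcal M})\le r_k$ with probability tending to one. Any deterministic sequence with $\Delta(\mathcal M_k)\le r_k$ is admissible, so Theorem 1 gives
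$$\sup_{\Delta(\mathcal M)\le r_k}\ \max_{i\le k}|\operatorname{MSE}_i(\mathcal M)-\operatorname{MSE}_i(\mathcal M_0)|\to0.$$
Now take $\mathcal M=\hat{\mathcal M}$. $\square$

## 4 Concluding Remarks

The resampling scheme enters the proof only through Lemma 3. Under the same assumptions, any scheme with $\Delta(\hat{\mathcal M})\xrightarrow{p}0$ is therefore consistent. One example is the normal parametric bootstrap at the maximum likelihood estimate.

Three cases allowed by the wording of JN are not settled here:

* an unrestricted parameter space when C3(b) fails;
* a function $\psi$ that is not odd, when A5 is assumed only for the diagonal blocks;
* a function $\psi$ that violates C1, such as a redescending function, or a Huber-type function for which Fellner's equation has several solutions at $\delta_R$.

We also make no claim for contaminated populations, which lie outside the model of their theorem. Lemma 3 uses normality to identify the laws of the transformed residuals with $F_v$ and $F_e$.

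## 5 Appendix: Proofs

### 5.1 Proof of Lemma 1

**Proof of (a).** Evaluate everything at $\theta_R$. The matrix $V_i$ has eigenvalue $\sigma_e^2$ on $\mathbf 1^\perp$ and $\sigma_e^2+n_i\sigma_v^2$ on $\mathbf 1$. Since $\bar\varphi_i$ is bounded and minimizes $m\mapsto\sum_j(\varphi_{ij}-m)^2$,
$$\Psi_{ie}\le\sigma_e^{-4}\sum_j\{\varphi_{ij}-\sigma\psi(\infty)\}^2-\kappa n_i\sigma_e^{-2}+C.$$
By A2 and bounded convergence, the conditional mean of each square given $v_i$ tends to zero as $v_i\to\infty$, uniformly in $i$ and $j$. So there is a fixed $T$ such that $E_m[\Psi_{ie}\mid v_i]\le C-cn_i$ on $\{v_i>T\}$. This event has a fixed positive probability, and hence $n_i^2\le C(1+E_m\Psi_{ie}^2)$. By A4, $\sum_in_i^2\le Cn$. Then $n^2\le k\sum_in_i^2\le Ckn$, which gives $n\le Ck$ and the claim. $\square$

**Proof of (b).** Choose $T,\alpha>0$ with $\psi(-T)\le-\alpha$ and $\psi(T)\ge\alpha$. Choose $L$ with $(L-1)\alpha>\sup|\psi|$, and let $m=n_i^{-1}\sum_j|z_j|$. At most $n_i/L$ of the $z_j$ exceed $Lm$. If $t>Lm+T(\sigma_v+\sigma_e)$, then $\psi\{(z_j-t)/\sigma_e\}\le-\alpha$ for all the other $j$, and $\psi(t/\sigma_v)>0$. Hence $h(t)<0$. In the same way $h(-t)>0$. $\square$

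**Proof of (c).** Under C3(a), the bound follows at once from (b) and A2.

Under C3(b), every zero of $h$ satisfies $|t|\le\max_j|z_j|$, so it suffices to bound $\beta$ at a solution of (3). We have
$$\sigma_e^2S_1=\sum_i\Big\{(1-\rho_i)\sum_jx_{ij}\varphi_{ij}+\frac{\rho_i}{n_i}\sum_{j<l}(x_{ij}-x_{il})(\varphi_{ij}-\varphi_{il})\Big\}.$$
Put $z_{ij}=y_{ij}-x_{ij}^\top\beta$. Then $\varphi_{ij}$ is a positive multiple of $z_{ij}$, and by monotonicity $\varphi_{ij}-\varphi_{il}$ is a nonnegative multiple of $z_{ij}-z_{il}$. So $S_1=0$ is a weighted least squares equation
$$Q^\top W(\tilde y-Q\beta)=0.$$
Here $Q$ has rows $x_{ij}^\top$ and $(x_{ij}-x_{il})^\top$, the vector $\tilde y$ has the corresponding entries $y_{ij}$ and $y_{ij}-y_{il}$, and $W$ is diagonal and nonnegative. The rows $x_{ij}^\top$ have positive weights, so $Q^\top WQ$ is nonsingular. Cramer's rule and the Cauchy–Binet formula give
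$$\beta=\sum_J\pi_J\,Q_J^{-1}\tilde y_J,\qquad\pi_J=\frac{\det(W_J)\det(Q_J)^2}{\det(Q^\top WQ)}\ge0,\qquad\sum_J\pi_J=1,$$
where $J$ runs over the sets of $p$ rows for which $Q_J$ is nonsingular. By A2 and C3(b), $\|Q_J^{-1}\|\le e^{o(k)}$. Therefore $\|\beta\|\le e^{o(k)}\|y\|$. $\square$

The last display is a classical identity; see Ben-Tal & Teboulle (1990). Forsgren (1996) obtains bounds of this type for linear problems with diagonally dominant weight matrices.

### 5.2 Assumption A5 for Odd Functions

Let $\psi$ be odd and satisfy A0, or let $\psi(t)=t$. Suppose that A5 is known only for the blocks $\partial S_1/\partial\beta^\top$ and $\partial S_2/\partial\delta^\top$. Assumption A5 was used only in (4). We show that the inequality in (4) still holds after $S_1$ is multiplied by a large constant $\lambda$. This changes neither the solutions of (3) nor the rest of the proof.

Replacing $w=y-X\beta_0$ by $-w$ preserves its law and turns a solution $(\beta,\delta)$ into $(2\beta_0-\beta,\delta)$. The solution is unique and tends to $\theta_R$, so $\beta_R=\beta_0$.

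Each summand of $S_1(\beta_0,\delta)$ is an odd function of $w_i$ with second moment $O(n_i^2)$. By Lemma 1(a), $S_1(\beta_0,\delta)=o_p(k)$ for each $\delta$. Also $\operatorname{Var}\|w\|^2\le C\sum_in_i^2=O(k)$, so $\|w\|^2\le Ck$ with probability tending to one.

On that event, $S$ is $Ck$-Lipschitz on $B$. Indeed, the stacked vector $\varphi$ and its first derivatives in $\theta$ have norm $O(\sqrt k)$, as does $X$, while $V_i^{-1}$ and $V_i^{-1}\mathbf 1\mathbf 1^\top$ have bounded operator norms. It follows that $S_1(\beta_0,\delta)=o_p(k)$ uniformly in $\delta$ on $B$. With A6, it also follows that $\|S_2(\beta,\delta_R)\|\le Ck\|\beta-\beta_0\|+o_p(k)$.

Write $\theta-\theta_R=(b,d)$. Integrating each diagonal block along its own coordinates gives, uniformly on $B$,
$$b^\top S_1(\theta)\le-ck\|b\|^2+o_p(k),\qquad d^\top S_2(\theta)\le Ck\|b\|\|d\|-ck\|d\|^2+o_p(k).$$
For large $\lambda$, therefore,
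$$\lambda b^\top S_1(\theta)+d^\top S_2(\theta)\le-\tfrac c2k(\|b\|^2+\|d\|^2)+o_p(k).\qquad\square$$

### 5.3 Condition C3(b) for Continuous Covariates

Suppose that the covariate values other than the intercept were drawn independently from uniformly bounded densities. Each determinant in C3(b) is a polynomial $f$ in these values. It has integer coefficients and degree at most $p$, and it is affine in each variable.

A nonzero polynomial of this kind with degree at most $d$ satisfies $P(|f|\le t)\le Ct^{1/d}$ for $0<t<1$. This is clear for $d=1$. For larger $d$ and nonconstant $f$, write $f=xf_1+f_0$, where $f_1\ne0$ and neither $f_0$ nor $f_1$ involves the variable $x$. Then
$$P(|f|\le t)\le P(|f_1|\le t^{1-1/d})+Ct^{1/d},$$
and the claim follows by induction.

There are at most $n^{2p}=O(k^{2p})$ determinants. By the Borel–Cantelli lemma, almost surely all the nonzero ones exceed $e^{-\sqrt k}$ in absolute value for large $k$. $\square$
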